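# Complexity of Estimating the Rényi Entropy of Short Paths of Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—How long must one observe a rapidly mixing Markov chain on $K$ states to estimate the Rényi entropy of $\ell$ consecutive symbols? Earlier work treats the entropy rate, or paths much longer than $\log K$. For chains with stationary masses $\Omega(1/K)$, we determine the sample complexity up to constant factors for every fixed $\ell\ge3$ and every order $1<\alpha\le\infty$. For integer orders it is $\Theta(K^{1+(1-1/\alpha)\lfloor\ell/2\rfloor})$. We also solve the problem when all transition probabilities are $\Omega(1/K)$.**

**For reversible chains the complexity is not monotone in the length. For collision entropy, the exponent of $K$ is $\frac74-\frac1{2\lfloor\ell/2\rfloor}$ at fixed $\ell$. On the scale $\ell\asymp\log K$ it then falls linearly from $7/4$ to $3/2$.**

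***Index Terms*—Rényi Entropy, Block Entropy, Markov Chains, Sample Complexity**

## I. Introduction

This paper takes up a case left aside by Obremski and Skorski [7]: the Rényi entropy of a *short* path of a Markov chain.

A key or a password is a finite string, and its resistance to collisions or guessing depends on the entropy of that string. Accordingly, the Markov estimate in NIST SP 800-90B evaluates the most likely path of a fixed length [9]. For Shannon entropy the length raises no new problem, since by the chain rule each further symbol adds exactly the entropy rate. Rényi entropy has no such chain rule.

Kamath and Verdú [5] gave finite-sample guarantees for the Rényi entropy rate of reversible chains. Han et al. [4] showed that their Shannon rate takes $\Theta(K^2/\log K)$ samples. Obremski and Skorski proved the lower bound $\Omega(K^{2-1/\alpha})$ for the Rényi rate and transferred it to paths of length $\omega(\log K)$. They also gave a plug-in bound $\tilde O(K^2)$ for the rate when all transition probabilities are $\Omega(1/K)$, and asked how to improve it.

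We ask how the sample complexity depends on the length of the path. We know of no earlier treatment of this question.

### A. Estimation for Iid Samples

Table I recalls the known answer for independent samples at constant accuracy. Its three cases persist for Markov chains.

| Order | Sample complexity | Source |
|---|---|---|
| integer $\alpha\ge2$ | $\Theta(K^{1-1/\alpha})$ | [1] |
| non-integer $\alpha>1$ | $\Theta(K/\log K)$ | [1], [10] |
| $\alpha=\infty$ | $\Theta(K\log K)$ | [2] |

TABLE I: Rényi entropy estimation from iid samples.

### B. Our Results and Techniques

Fix $c,\gamma\in(0,1)$ and $\epsilon>0$. Let $M$ be the transition matrix and $\pi$ its stationary distribution. We consider three classes.

- *General* chains have $\pi_i\ge c/K$, and the second singular value of the matrix $(\sqrt{\pi_i/\pi_j}\,M_{ij})$ is at most $1-\gamma$.
- *Dense* chains are general chains with $M_{ij}\ge c/K$, as in [7, Theorem 3].
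- *Reversible* chains are general chains with $\pi_iM_{ij}=\pi_jM_{ji}$.

The chain is stationary and the estimator sees one trajectory. The sample complexity is the least trajectory length at which some randomized estimator finds $\frac1\ell\mathbf H_\alpha(X_1,\dots,X_\ell)$ within $\epsilon$, with probability $2/3$, for every chain in the class. Throughout,
$$\beta=1-1/\alpha,\qquad h=\lfloor\ell/2\rfloor .$$

**Theorem 1 (Paths of Fixed Length).** *For fixed $\ell\ge3$ and $1<\alpha\le\infty$, the sample complexity as $K\to\infty$ is given by Table II, up to factors depending only on $\alpha,\ell,\epsilon,c,\gamma$.*

| Order | General | Dense | Reversible |
|---|---|---|---|
| integer | $K^{1+\beta h}$ | $K^{\min(2,\,1+\beta h)}$ | $K^{2-\frac1{2\alpha}-\frac1{\alpha h}}$ |
| non-integer | $K^{2+\beta(h-1)}/\log K$ | $K^2/\log K$ if $\beta h<1$; otherwise $K^2$ | $K^2/\log K$ (odd $\ell$) |
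| $\infty$ | $K^{1+h}\log K$ | $K^2\log K$ | $K^2\log K$ |

TABLE II: Matching upper and lower bounds for $\ell$ symbols.

The dense column answers the fixed-length version of the question in [7]: a polynomial improvement on $K^2$ is possible exactly when $\ell=3$ and $\alpha$ is an integer. One case is not settled. For reversible chains, non-integer $\alpha$ and even $\ell$, the lower bound $\Omega(K^2/\log K)$ holds, but we do not claim that it is tight.

**Theorem 2 (Paths of Logarithmic Length).** *Fix an integer $\alpha\ge2$ and $\tau>0$, and let $\ell=\lceil\tau\log K\rceil$. For reversible chains the sample complexity is, up to powers of $\log K$,*
$$K^{\,2-\frac1\alpha+\frac1\alpha\left(\frac12-\delta\right)},\qquad \delta=\min\{1/2,\ (\alpha-1)\epsilon\tau\}.$$

Thus, for reversible chains and a fixed error per symbol, six symbols are polynomially harder than $\tau\log K$ symbols with large $\tau$.

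Our techniques are as follows.

- The lower bounds hide a rare transition between two heavy stretches of a path.
- The upper bounds rest on a lemma showing that no set of rare transitions can have a larger effect. The estimator multiplies matrices estimated from disjoint samples, in the spirit of spectral moment estimation [6].

The scalar estimators and the hard testing problems come from the iid literature [1], [2], [10], [11]. The passage between trajectories and Poisson counts follows [3], [4].

## II. Preliminaries

### A. Notation

Logarithms are natural. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim$, $\asymp$ and $C$ involve constants independent of $K$. We write $(N)_j=N(N-1)\cdots(N-j+1)$.

### B. Entropy of Paths

Let $L=\ell-1$. For finite $\alpha$ put
$$D=K^{\alpha-1},\quad A_{ij}=DM_{ij}^\alpha,\quad w_i=(K\pi_i)^\alpha,\quad F_t=w^TA^t\mathbf 1,\quad F=F_L .$$
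A path $x_0,\dots,x_L$ has *weight* $w_{x_0}\prod_t A_{x_{t-1}x_t}$. The total weight is $F$, and
$$\mathbf H_\alpha(X_1,\dots,X_\ell)=\ell\log K-\frac{\log(F/K)}{\alpha-1}.\tag{1}$$
By convexity, $\mathbf 1\le A\mathbf 1\le D\mathbf 1$ and $K\le F_0\le F_1\le\cdots$.

For a reversible chain put $u_i=\sqrt{w_i}$ and $S_{ij}=u_iA_{ij}/u_j$. Then $S$ is symmetric, $F_t=u^TS^tu$, and $\rho:=\|S\|\ge1$.

### C. Chernoff-Type Bounds and Poisson Sampling

Our chains have pseudo-spectral gap at least $\gamma$. By Paulin's Bernstein inequality [8], for $0<\eta\le1$ and $n\ge1/\gamma$, the number of visits to $i$ in $n$ steps lies in $(1\pm\eta)n\pi_i$ except with probability $2e^{-\Omega(\gamma\eta^2n\pi_i)}$. So for $n\ge K^{6/5}$, all visit counts are $(1+o(1))n\pi_i$ with probability $1-o(1)$.

A trajectory can be generated by giving each state $i$ an iid list of successors with law $M(i,\cdot)$ and reading one entry per visit [3].

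**Proposition 1 (Poisson Counts).** *Let $n\ge K^{6/5}$. Up to an event of probability $o(1)$, a trajectory of length $O(Ln)$ yields estimates $\hat\pi_i=(1+o(1))\pi_i$, uniformly in $i$, and $2L$ arrays of counts. Given $\hat\pi$, all counts are independent, and entry $(i,j)$ has law $\mathrm{Poi}(n\hat\pi_iM_{ij})$.*

*Proof.* Take $\hat\pi$ from the first $n$ steps, and generate the rest from fresh lists. From list $i$ read $2L$ consecutive batches of independent $\mathrm{Poi}(n\hat\pi_i)$ sizes. With probability $1-o(1)$, for every $i$ this needs at most $4Ln\pi_i$ entries, and the next $8Ln$ steps reveal them. □

### D. Moment Matching and Polynomial Approximation

Let $\alpha>1$ be a non-integer. We use three known facts.

**(P1)** [10, Lemma 3.1], after rescaling. For each $B>1$ there is $Y=Y(\alpha,B)$ such that, for every $d\ge2$, there are random variables $U_0,U_1\in[0,Yd^2]$ with equal first $d$ moments, $\mathbb EU_0^\alpha=1$ and $\mathbb EU_1^\alpha\ge B$.

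**(P2)** [11, Lemma 3]. If two random variables in $[0,\Lambda]$ have equal first $d$ moments and $d>2e\Lambda$, the corresponding Poisson mixtures are within total variation $(2e\Lambda/d)^d$.

**(P3)** [1], [10, Lemma 2.2]. For every $d\ge1$, some polynomial $\sum_{j\le d}\omega_jx^j$ with $\sum|\omega_j|\le C8^d$ is within $Cd^{-2\alpha}$ of $x^\alpha$ on $[0,1]$.

## III. Results and Proofs

### A. Sample Paths of Chains with Hidden Links

A *flow* is a nonnegative matrix $Q$ whose $i$-th row and $i$-th column have the same sum $q_i$. It defines the chain $M_{ij}=Q_{ij}/q_i$, with $\pi_i\propto q_i$.

Let $\eta$ be a small constant. Call $Q$ *admissible* if $q_i\ge1$, $\sum q_i\le(1+O(\eta))K$, and $Q$ is within operator norm $O(\sqrt\eta)$ of a matrix of rank one. The constants here are absolute.

Since $\sqrt{\pi_i/\pi_j}M_{ij}=Q_{ij}/\sqrt{q_iq_j}$, an admissible flow has second singular value $O(\sqrt\eta)$ after this normalization. So it defines a general chain once $\eta$ is small in terms of $c,\gamma$. Symmetric flows define reversible chains.

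A *link* of size $x$ between $i$ and $j$ adds $x$ to both $Q_{ij}$ and $Q_{ji}$. Given a known flow, two disjoint sets of $R$ states, a scale $\theta\le K^{-1/4}$ and a constant $B$, we consider three testing problems.

- **(S)** Here $R=1$. The single link has size $0$ under the null and $B\theta$ under the alternative.
- **(M)** Here $R\asymp K$. The $R^2$ links have iid sizes $\theta U_0$ under the null and $\theta U_1$ under the alternative, from (P1) with $d=\lceil3\log K\rceil$.
- **(H)** Here $R\asymp K$. The links form a perfect matching and have size $\theta$. Under the alternative, one uniformly chosen link has size $B\theta$, like the hidden coordinate in [2].

In (M) we have $\mathbb EU_1=\mathbb EU_0\le1$, so Hoeffding's inequality gives the following with probability $1-o(1)$. The link sizes at each state sum to at most $2R\theta$. Under the null, their $\alpha$-th powers sum to at most $2R\theta^\alpha$ at each state. Under the alternative, the $\alpha$-th powers of all link sizes sum to at least $BR^2\theta^\alpha/2$. We work on this event.

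**Lemma 1 (Cost of Testing).** *Suppose the flows are admissible. Testing from a trajectory, with success probability $2/3-o(1)$ under each hypothesis, takes $\Omega(K/\theta)$ steps in (S), $\Omega(K/(\theta\log K))$ steps in (M), and $\Omega(K\log K/\theta)$ steps in (H).*

*Proof.* Let $n$ be a small constant times the claimed bound, so $n\ge K^{6/5}$.

Independent counts $\mathrm{Poi}(5nQ_{ij}/K)$ simulate $n$ stationary steps up to error $o(1)$. Indeed, split the counts by thinning in proportions $1:4$. The row of a uniformly chosen point of the first part has law $\pi$, and serves as the initial state. Row $i$ of the second part, in random order, is a list of successors of $i$. With probability $1-o(1)$ every list has at least $2n\pi_i$ entries, and the chain needs no more.

The counts due to the known flow carry no information. It therefore suffices to consider one count $\mathrm{Poi}(10nx/K)$ per link of size $x$. Put $\mu=10n\theta/K$.

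In (S) the total variation is at most $B\mu$. In (M) we may assume $\mu Yd^2\le d/(2e^2)$, and then (P2) bounds it by $R^2e^{-d}=o(1)$. In (H) the $\chi^2$-divergence of the mixture from the null is $(e^{(B-1)^2\mu}-1)/R=o(1)$. In each case the total variation is below $0.1$, so no such test exists. □

We now apply Le Cam's method. In each construction $F$, or the largest path probability when $\alpha=\infty$, differs between the hypotheses by a factor $\Omega(B)$. The implied constant does not depend on $B$. For large $B$ the entropies then differ by more than $2\epsilon\ell$, so an estimator solves the testing problem.

### B. Extreme Matrices: General Chains

*1) Construction.* Partition the states into levels $V_0,\dots,V_{\ell^2}$ with $|V_k|=\lfloor\eta^kK\rfloor$ for $k\ge1$. Put flow $1/|V_0|$ on each pair in $V_0\times V_0$, and flow $1/|V_k|$ in both directions on each pair in $V_k\times V_{k+1}$.

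Choose sets $P_s\subset V_{s\ell}$ of size $R$ for $1\le s\le\ell$, where $R=1$ or $R=|V_{\ell^2}|$. For each $s<\ell$ other than $h$, add a directed perfect matching from $P_s$ to $P_{s+1}$ with flow $\eta$ per edge. Call these edges *heavy*.

Return the flow $\eta R$ of each matching along
$$P_{s+1},\ V_{(s+1)\ell-1},\ \dots,\ V_{s\ell+1},\ P_s,$$
spread evenly over all pairs in consecutive sets. Place the links between $P_h$ and $P_{h+1}$.

Every edge that is neither heavy nor a link is *light*: it has flow $O(1/K)$ and changes the level by at most one.

*2) Mixing.* The block $V_0\times V_0$ has rank one. The blocks joining consecutive levels have norm $O(\sqrt\eta)$ altogether. With the scales chosen below, everything else has row and column sums $O(\eta)$. Hence $Q$ is admissible and $q_i=1+O(\eta)$.

**Claim 1.** *A path of $L$ steps uses each heavy matching at most once. If it uses no link, it has at most $\ell-h-1$ heavy edges.*

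*Proof.* Crossing between levels $s\ell$ and $(s+1)\ell$ by light edges takes $\ell>L$ steps. So a path cannot come back to reuse a matching, and without a link it cannot cross between levels $h\ell$ and $(h+1)\ell$. There are $h-1$ matchings below that gap and $\ell-h-1\ge h-1$ above it. □

*3) Entropy separation.* For integer $\alpha$ use (S) with $\theta=K^{-\beta h}$. For non-integer $\alpha$ use (M) with $\theta=K^{-1-\beta(h-1)}$. Under the null, the light, heavy and link parts of $A$ have row and column sums $O(1)$, $O(D)$ and $O(D^{1-h})$ respectively.

Fix the type of each step. If all steps are light, the total weight is $O(K)$. Otherwise the first non-light step starts at one of $\ell R$ states, and we sum forwards and backwards from there. Claim 1 gives
$$F\lesssim K+RD^{\ell-h-1}+RD^{\ell-2}D^{1-h}\lesssim RD^{\ell-h-1}.$$
To absorb $K$ we used $D\ge K$ and $\ell-h-1\ge1$ in (S), and $R\asymp K$ in (M).

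Under the alternative, the paths through $P_1,\dots,P_\ell$ give
$$F\gtrsim D^{\ell-1}\sum_{\text{links}}(\text{size})^\alpha\gtrsim BRD^{\ell-h-1}.$$

For $\alpha=\infty$ use (H) with $\theta=K^{-h}$. By Claim 1 every path contains a link or at least $h$ light edges, so under the null its probability is $O(K^{-1-h})$. Under the alternative, the path through $P_1,\dots,P_\ell$ that uses the enlarged link has probability $\Omega(BK^{-1-h})$.

Lemma 1 now gives the lower bounds in the general column.

### C. Extreme Matrices: Dense Chains

Start from the flow $\mathbf 1\mathbf 1^T/K$. All additions below have row and column sums $O(\eta)$, so the flows are admissible and the chains are dense.

*1) Many links.* Take $R=\lfloor\eta K\rfloor$ and $\theta=1/K$. In (M), the null has $A\mathbf 1\lesssim\mathbf 1$ and hence $F\lesssim K$, while the alternative has $F\ge F_1\gtrsim BK$. In (H), the largest path probability is $O(K^{-\ell})$ under the null and $\Omega(BK^{-\ell})$ under the alternative.

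This gives the bounds $K^2/\log K$ and $K^2\log K$. The flows are symmetric, so both bounds also hold for reversible chains.

*2) One link.* Add a heavy track $x_0\to\dots\to x_r$ with flow $\eta$ per edge. Balance it by adding $\eta/K$ to $(x_r,j)$ and to $(j,x_0)$ for every $j$. Use (S) between $x_r$ and $x_0$.

For $\ell=3$ and integer $\alpha$, take $r=1$ and $\theta=K^{-\beta}$. The null has $F\lesssim K+D\lesssim D$. Under the alternative, $x_0x_1x_0$ has weight $\Omega(B^\alpha D)$. This gives $\Omega(K^{1+\beta})$.

For $\beta h\ge1$, that is $D^{h-1}\ge K$, take $r=h-1$ and $\theta=1/K$. Under the null, the paths having $b$ heavy edges in $j$ maximal runs have total weight $O(K^{1-j}D^b)$, where $b\le\min\{j(h-1),\ell-j\}$. In particular $b\le2h-2$ whenever $j\ge2$, so
$$F\lesssim K+D^{h-1}+D^{2h-2}/K\lesssim D^{2h-2}/K .$$
Under the alternative, traversing the track twice gives $F\ge F_{2h-1}\gtrsim B^\alpha D^{2h-2}/K$. This gives $\Omega(K^2)$ and completes the lower bounds in the dense column.

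### D. Extreme Matrices: Reversible Chains

Let $\alpha$ be an integer and $\sigma=K^{1/2-1/h}$. Choose distinct states $o,j,i$. Put $p_o=K^{1/\alpha}$ and $p_x=1$ for $x\ne o$, and start from the flow $pp^T/K$.

Add an undirected edge $\{o,j\}$ with flow $K^{1/(2\alpha)-\beta}$. Add an undirected star with centre $i$ and $b$ further states as leaves, each edge having flow $a^{1/\alpha}K^{-\beta}$, where
$$(a,b)=(K^{1/L},1)\ \text{ for even }L,\qquad (a,b)=(1,\lfloor\eta K^{1/h}\rfloor)\ \text{ for odd }L .$$
Use (S) between $i$ and $j$ with $\theta=K^{-\beta}\sigma^{-1/\alpha}$.

Since $\beta\ge1/2$, and $h\ge2$ for odd $L$, the additions have row sums at most $\eta+o(1)$. So the flows are admissible and $q_x\asymp p_x$. Thus $u_o\asymp\sqrt K$, all other $u_x\asymp1$, and $\|u\|^2\asymp K$.

We have $S_{xy}=D(Q_{xy}/\sqrt{q_xq_y})^\alpha$. Under the null this gives $S\lesssim uu^T/K+G$, where $G$ equals $1$ on $\{o,j\}$, $a$ on the star edges, and $0$ elsewhere. For $0\le t\le L$,
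$$u^TG^tu\lesssim K+a^tb^{\lfloor t/2\rfloor+1}\lesssim K .$$
Expanding $(uu^T/K+G)^L$ therefore gives $F\lesssim K$.

Under the alternative, $S_{ij}\gtrsim B^\alpha/\sigma$. The paths that begin with $o,j,i$ and then stay in the star give
$$F\gtrsim\sqrt K\cdot\frac{B^\alpha}{\sigma}\cdot a^{L-2}b^{\lceil(L-2)/2\rceil}\asymp\sqrt K\cdot\frac{B^\alpha}{\sigma}\cdot K^{1-1/h}=B^\alpha K .$$
Lemma 1 gives $\Omega(K^{1+\beta}\sigma^{1/\alpha})$, the remaining lower bound in Table II.

### E. Sensitivity to Inserted Transitions

For a pair $e=(i,j)$, let $E_e$ be the matrix with $1/w_i$ at position $e$ and zeros elsewhere. Put $J=\sum_eE_e$.

A *$k$-cut*, for $1\le k\le L$, is a tuple $\mathbf t=(t_0,\dots,t_k)$ of nonnegative integers with sum $L-k$. There are $\binom Lk$ of them. For $\mathbf e=(e_1,\dots,e_k)$ put
$$T_{\mathbf t}(\mathbf e)=w^TA^{t_0}E_{e_1}A^{t_1}\cdots E_{e_k}A^{t_k}\mathbf 1 .$$

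**Lemma 2 (Sensitivity).** *For every finite $\alpha>1$ and every $k$-cut, with the parameters of Table III:*

- *(a) $\max_{\mathbf e}T_{\mathbf t}(\mathbf e)\lesssim\sigma^kF$;*
- *(b) $\sum_{\mathbf e}T_{\mathbf t}(\mathbf e)\lesssim\Sigma^kF$;*
- *(c) the sum in (b) with any one of $e_1,\dots,e_k$ held fixed is $\lesssim\nu\Sigma^kF$.*

*For reversible chains, (b) and (c) are asserted for odd $\ell$. The implied constants are at most $C(c,\ell)^\alpha$.*

| Class | $\sigma$ | $\Sigma$ | $\nu$ |
|---|---|---|---|
| General | $D^{h-1}$ | $KD^{h-1}$ | $1/K$ |
| Dense | $\min(D^{h-1},K)$ | $K$ | $\sigma/K$ |
| Reversible | $K^{1/2-1/h}$ | $K$ | $K^{-1/2}$ |

TABLE III: Sensitivity parameters.

The reversible case needs the following fact. Put $r_t=\|S^tu\|$ for $t\ge0$, and $r_{-1}=c^{-\alpha/2}\sqrt K$.

**Claim 2.** *The sequence $(r_t)_{t\ge-1}$ is log-convex.*

*Proof.* For $t\ge1$, the inequality $r_t^2\le r_{t-1}r_{t+1}$ is Cauchy–Schwarz. For $t=0$, let $f_i=K\pi_i/u_i$. Then $\|f\|^2=\sum_i(K\pi_i)^{2-\alpha}\le c^{1-\alpha}K\le r_{-1}^2$. By Jensen's inequality and stationarity,
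$$(Sf)_j=\frac{K^\alpha}{u_j}\sum_i\pi_iM_{ij}^\alpha\ge\frac{(K\pi_j)^\alpha}{u_j}=u_j .$$
Hence $r_0^2\le\langle Sf,u\rangle\le r_{-1}r_1$. □

*Proof of Lemma 2.* All constants below come from $w_i\ge c^\alpha$. Define
$$a_t(i)=(w^TA^t)_i/w_i,\qquad g_t(j,i)=(A^t)_{ji}/w_i,\qquad b_t(j)=(A^t\mathbf 1)_j .$$
With $e_s=(i_s,j_s)$,
$$T_{\mathbf t}(\mathbf e)=a_{t_0}(i_1)\,g_{t_1}(j_1,i_2)\cdots g_{t_{k-1}}(j_{k-1},i_k)\,b_{t_k}(j_k).$$
Call the factors *segments*. The sum over $\mathbf e$ factorizes over segments.

The function $a_t$ is $b_t$ for the time-reversed chain, so $a_t,b_t\le D^t$. Also $\sum_ig_t(j,i)\lesssim b_t(j)$ and $\sum_jg_t(j,i)\lesssim a_t(i)$. Thus a segment of length $t$ contributes $\lesssim D^t$ if one of its arguments is fixed, and $\lesssim\min(F_t,KD^t)$ if it is fully summed.

Designate one longest segment. Every other segment has length at most $\lfloor(L-1)/2\rfloor=h-1$.

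*General chains.* Bound the designated segment by $F$. Bound each of the others by $D^{h-1}$ for (a), and by $KD^{h-1}$ for (b). A fixed pair touches two segments, at least one of which is not designated. This saves a factor $K$ and proves (c).

*Dense chains.* Here $J\lesssim KA$. This gives (b), which together with the general case gives (a). For (c), replace the $k-1$ summed factors $J$ by $KA$ and apply (a) to the remaining one.

*Reversible chains.* Now $a_t(i)=b_t(i)=(S^tu)_i/u_i\lesssim r_t$, and $g_t(j,i)=(S^t)_{ji}/(u_iu_j)\lesssim\rho^t$. Put $m=\lfloor L/2\rfloor=L-h$ and $\Phi=F/K\ge1$. We have
$$r_m^2=F_{2m}\le F,\qquad r_L\le\mathbf 1^TS^Lu\lesssim F,\qquad\rho^L\le\mathbf 1^TS^L\mathbf 1\lesssim F .$$
Interpolating by Claim 2 gives
$$r_t\lesssim\sqrt K\,\Phi^{(t+1)/(2m+2)}\quad(0\le t\le m),\tag{2}$$
$$r_t\lesssim F^{1-(L-t)/(2h)}\quad(m\le t\le L).\tag{3}$$

To prove (a), suppose first that an end segment has length at least $m$, say $t_0\ge m$. Since $L-t_0=\sum_{s\ge1}(t_s+1)$, by (3) it suffices to show that every other segment, of length $t$, is $\lesssim\sigma F^{(t+1)/(2h)}$.

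- For the other end with $t\ge1$, this follows from (2), because $t\le h-1\le m$.
- For the other end with $t=0$, it follows from $b_0=1\le\sigma K^{1/(2h)}$.
- Inner segments occur only if $h\ge2$, so $\sigma\ge1$. Then $\rho^t\lesssim F^{t/L}\le F^{(t+1)/(2h)}$ suffices.

Suppose instead that both ends are shorter than $m$. Then $k\ge2$. An end segment of length $t$ is $\lesssim K^{1/2+(t-1)/L}\Phi^{(t+1)/\ell}$, by (2) if $t\ge1$ and trivially if $t=0$. An inner segment is $\lesssim K^{t/L}\Phi^{(t+1)/\ell}$. Since $\sum_s(t_s+1)=\ell$ and $L\le2h$, the product is
$$\lesssim K^{1-(k+2)/L}F\le K^{1-4/L}F\le\sigma^2F\le\sigma^kF .$$
The last step holds because either $\sigma\ge1$ or $k=L=2$.

Finally let $\ell$ be odd, so that $2m+2=\ell+1$. By (2), a non-designated segment sums to $\lesssim\sqrt K\,r_t\lesssim K\Phi^{(t+1)/(\ell+1)}$. The designated one sums to $\lesssim F_t\le r_{\lfloor t/2\rfloor}r_{\lceil t/2\rceil}\lesssim K\Phi^{(t+2)/(\ell+1)}$. The product is $\lesssim K^{k+1}\Phi=K^kF$, which is (b). Fixing a pair replaces one factor $\sqrt K\,r_t$ by $r_t$, which is (c). □

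### F. Upper Bounds

Apply Proposition 1 and condition on $\hat\pi$. Put
$$\hat w_i=(K\hat\pi_i)^\alpha,\qquad\lambda_{ij}=n\hat\pi_iM_{ij},\qquad z=(K^{1+\beta}/n)^\alpha,$$
so that $A_{ij}=z\lambda_{ij}^\alpha/\hat w_i$.

Let $\phi(N,N')$ be an estimator of $\lambda^\alpha$ from two independent $\mathrm{Poi}(\lambda)$ counts. Apply it entrywise to the $t$-th pair of arrays, and set
$$\hat A^{(t)}_{ij}=z\phi^{(t)}_{ij}/\hat w_i,\qquad\hat F=\hat w^T\hat A^{(1)}\cdots\hat A^{(L)}\mathbf 1 .$$
By (1) and Chebyshev's inequality, it suffices to make the relative bias and relative variance of $\hat F$ small constants. In this subsection $\eta$ is a small accuracy parameter.

*1) Integer orders.* Take $\phi=(N)_\alpha$, as in [1]. It is unbiased, so $\mathbb E\hat F=(1+o(1))F$. Its variance is
$$\sum_{s=1}^\alpha\binom\alpha s^2s!\,\lambda^{2\alpha-s}\le\eta\lambda^{2\alpha}+C\eta^{1-\alpha}\lambda^\alpha .$$
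Hence, for $e=(i,j)$ and any pair $e'$,
$$\mathbb E\hat A_e\hat A_{e'}\le A_e\big((1+\eta)A_{e'}+C\eta^{1-\alpha}z\,\mathbb 1_{e=e'}/w_i\big).$$
Expand $\hat F^2$ over pairs of paths and sum over the second path first. This gives
$$\mathbb E\hat F^2\le(1+o(1))(1+\eta)^LF\Big(F+\sum_{k\ge1}\sum_{\mathbf t}(C\eta^{1-\alpha}z)^k\max_{\mathbf e}T_{\mathbf t}(\mathbf e)\Big).\tag{4}$$
By Lemma 2(a), it suffices to take $\eta$ and then $z\sigma$ to be small constants. So $n=O(K^{1+\beta}\sigma^{1/\alpha})$, which is the first row of Table II.

*2) Non-integer orders.* Suppose that for all $\lambda\ge0$,
$$|\mathbb E\phi-\lambda^\alpha|\le\eta\lambda^\alpha+\Delta_1,\qquad\operatorname{Var}\phi\le\eta\lambda^{2\alpha}+\Delta_2 .\tag{5}$$
The choice $\phi=N^\alpha$ satisfies (5) with $\Delta_1,\Delta_2=O_\eta(1)$, since every positive moment of $N/\lambda$ tends to $1$ as $\lambda\to\infty$. The polynomial estimator of [1] has smaller bias.

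**Claim 3.** *For every $\xi>0$, some $\phi$ satisfies (5) with $\Delta_1=O(\log^{-\alpha}K)$ and $\Delta_2=O(K^\xi)$.*

*Proof.* Let $\Lambda=\log K$, and apply (P3) with $d=\lceil\kappa\Lambda\rceil$ for a small constant $\kappa$. Put $\psi=\sum_j\omega_j(2\Lambda)^{\alpha-j}(N)_j$. Let $\phi=\psi$ if $N'\le\Lambda$, and $\phi=N^\alpha$ otherwise. From $\mathbb E(N)_j^2\le(\lambda+j)^{2j}$ we get
$$(\mathbb E\psi^2)^{1/2}\le C\Lambda^\alpha8^d(1+\lambda/\Lambda)^d .$$

If $\lambda>2\Lambda$, this is at most $C\Lambda^\alpha e^{4\kappa\lambda}$, while $\Pr[N'\le\Lambda]\le e^{-\lambda/8}$. So $\mathbb E(\phi-N^\alpha)^2=o(1)$ uniformly, and (5) holds for large $K$.

If $\lambda\le2\Lambda$, then $\mathbb E\phi^2\le K^{O(\kappa)}$, and $\psi$ has bias $O(\Lambda^\alpha d^{-2\alpha})=O(\Lambda^{-\alpha})$. The branch $N^\alpha$ has bias $o(\lambda^\alpha)$ when $\lambda\ge\Lambda/2$. For smaller $\lambda$ it has bias $O(\Lambda^\alpha)$ and is used with probability $K^{-\Omega(1)}$. □

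Now assume $z\Delta_1\Sigma\le\eta$. Since $|\mathbb E\hat A-A|\le\eta A+2z\Delta_1J$, Lemma 2(b) gives $\mathbb E\hat F=(1+O(\eta))F$. With $A^+=(1+2\eta)A+2z\Delta_1J$ we also have
$$|\mathbb E\hat A_e\hat A_{e'}|\le A^+_eA^+_{e'}+4z^2\Delta_2\mathbb 1_{e=e'}/w_i^2 .$$

Let $T^+$ be $T$ with $A^+$ in place of $A$. Expanding each $A^+$ and using Lemma 2(b) and (c) gives
$$\sum_{\mathbf e}T_{\mathbf t}^+(\mathbf e)\lesssim\Sigma^kF,\qquad\max_{\mathbf e}T_{\mathbf t}^+(\mathbf e)\lesssim\nu\Sigma^kF .$$
Therefore
$$\mathbb E\hat F^2\le(1+o(1))\Big((w^T(A^+)^L\mathbf 1)^2+\sum_{k\ge1}(4z^2\Delta_2)^k\sum_{\mathbf t,\mathbf e}T^+_{\mathbf t}(\mathbf e)^2\Big)\le F^2\Big(1+O(\eta)+C\nu\sum_{k=1}^L(z^2\Sigma^2\Delta_2)^k\Big).$$

If $\nu=K^{-\Omega(1)}$, use Claim 3 with $\xi$ small, and let $z\Sigma$ be a small multiple of $\log^\alpha K$. The last term is then $o(1)$, so $n=O(K^{1+\beta}\Sigma^{1/\alpha}/\log K)$ suffices.

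The only other case is that of dense chains with $\beta h\ge1$. There we use $\phi=N^\alpha$ and let $z\Sigma$ be a small constant, which gives $n=O(K^2)$. This proves the second row.

*3) Min-entropy.* Let $e=(i,j)$ lie on a most probable path. For every finite $\alpha$ that path has weight at least $F/K^\ell$. The paths using $e$ at the same position have total weight $w_iA_{ij}T_{\mathbf t}(e)$ for a $1$-cut $\mathbf t$. So Lemma 2(a) gives
$$K^{-\ell}\le C(c,\ell)^\alpha\,\sigma\,K^{2\alpha-1}(\pi_iM_{ij})^\alpha .$$
Take $\alpha$-th roots and let $\alpha\to\infty$ with $K$ fixed. We get $\pi_iM_{ij}\gtrsim1/n_0$, where $n_0=K^{1+h}$ for general chains and $n_0=K^2$ for dense or reversible chains.

Take one array of counts $N_{ij}$ with $n=C_2n_0\log K$, and replace every count below $C_1\log K$ by zero. Choose $C_1$ and then $C_2$ large. By Chernoff bounds, with probability $1-o(1)$ every surviving count is within a factor $1\pm\eta$ of its mean, and all edges of a most probable path survive. Maximizing $\hat\pi_{x_0}\prod_t N_{x_{t-1}x_t}/(n\hat\pi_{x_{t-1}})$ over paths then gives the largest path probability up to a factor $1+O(\eta)$. This completes the proof of Theorem 1. □

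### G. Paths of Logarithmic Length

We now prove Theorem 2. Constants in this subsection do not depend on $L$.

*1) Lower bound.* In the construction of Section III-D, replace the star by a loop at $i$ with flow $K^{-\beta}L^{1/\alpha}$. Use (S) with $B=1$ and $\theta=K^{-\beta}(K^{\delta-1/2}L^3)^{1/\alpha}$.

Under the null, let $\zeta=S_{ii}\asymp L$, and let $S'$ be $S$ with this entry set to zero. Then $\|S'\|\le C$, and row $i$ of $S'$ has norm $O(K^{-1/2})$. Hence $(S'^su)_i\le C^{s+1}$ for all $s\ge0$. Splitting each path at its first and last use of the loop gives
$$F\le C^{L+1}K+\sum_{s+s'<L}C^{s+s'+2}(\zeta+C)^{L-s-s'}\lesssim\zeta^L .$$

Under the alternative, $S_{ii}=\zeta(1-o(1/L))$ and $S_{ij}\gtrsim K^{\delta-1/2}L^3$. The single path $o,j,i,\dots,i,j,o$ gives
$$F\gtrsim KS_{ij}^2\zeta^{L-4}\gtrsim K^{2\delta}L^2\zeta^L .$$
If $\delta=1/2$, the path alternating between $i$ and $j$ gives the stronger bound $F\gtrsim S_{ij}^L\ge K^{\omega(1)}\zeta^L$.

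In both cases the ratio of the two values of $F$ exceeds $e^{2(\alpha-1)\epsilon\ell}=O(K^{2(\alpha-1)\epsilon\tau})$. By (1) and Lemma 1, $\Omega(K/\theta)$ samples are needed, which is the claimed bound.

*2) Upper bound.* Use the integer-order estimator $\hat F$ with
$$\eta=\frac1{100L},\qquad\Gamma=\frac{c^\alpha K^\delta}{10},\qquad P=L^{\alpha+1},\qquad z=\frac{\Gamma}{P\sqrt K}.$$
This takes $O(LK^{1+\beta}z^{-1/\alpha})$ samples, as claimed. Now $\hat F$ need not concentrate, but one of three reweightings of it does.

Put $\hat S^{(t)}_{ij}=u_i\hat A^{(t)}_{ij}/u_j$. For nonnegative vectors $y,y'$, the variable $Z=y^T\hat S^{(1)}\cdots\hat S^{(L)}y'$ has mean $\mu=y^TS^Ly'$. The derivation of (4), together with $u_iu_j\ge c^\alpha$, gives
$$\mathbb EZ^2\le(1+\eta)^L\mu\Big(\mu+\sum_{k\ge1}\sum_{\mathbf t}(C\eta^{1-\alpha})^kI_{\mathbf t}\Big),\tag{6}$$
where $I_{\mathbf t}=z^k\|S^{t_0}y\|\,\rho^{t_1+\dots+t_{k-1}}\|S^{t_k}y'\|$.

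Let $v$ be the nonnegative unit Perron vector of $S$. Number the pairs $(v,v)$, $(S^Lu/r_L,u)$ and $(u,u)$ by $j=0,1,2$. Their means are $\mu_0=\rho^L$, $\mu_1=r_L$ and $\mu_2=F$. For the analysis only, choose the pair that maximizes $\mu_j/\Gamma^j$.

Claim 2 gives $r_0\le\rho r_{-1}$, and so $r_t\le\rho^{t+1}r_{-1}$. Also $z\le1/P$ and $zr_{-1}\le C\Gamma/P$. Thus, whenever $k\ge j$,
$$I_{\mathbf t}\le z^kr_{-1}^j\rho^{L-k+j}\le(C/P)^k\Gamma^j\mu_0\le(C/P)^k\mu_j .$$
The remaining case is $j=2$, $k=1$. There $t_0+t_1=L-1$, and Claim 2 gives
$$I_{\mathbf t}=zr_{t_0}r_{t_1}\le zr_{-1}r_L\le(C/P)\Gamma\mu_1\le(C/P)\mu_2 .$$
So (6) yields $\mathbb EZ^2\le e^{0.01}(1+C/L^2)^L\mu_j^2$. By Chebyshev's inequality, $Z\ge\mu_j/2\ge F/(2\Gamma^2)$ with probability at least $0.95$.

All entries of $\hat S^{(t)}$ are nonnegative, and $y,y'\le c^{-\alpha/2}u$. Hence $\hat F\ge(1-o(1))c^\alpha Z$. Markov's inequality gives $\hat F\le10F$ with probability $0.9-o(1)$. Together,
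$$K^{-\delta}\le\Gamma\hat F/F\le K^\delta$$
with probability above $2/3$. Substituting $\Gamma\hat F$ into (1) gives total error at most $\delta\log K/(\alpha-1)\le\epsilon\ell$. □

## IV. Conclusions

The cost of estimating the Rényi entropy of a path depends polynomially on its length through the exponent of $K$. That exponent grows linearly with the length for general chains and stops at $2$ for dense chains. For reversible chains and integer orders it first rises and then falls. We leave open the case of reversible chains with non-integer order and even length, and the optimal dependence on $\epsilon$ in Theorem 1.
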